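\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\lm}{\lambda}
\newcommand{\vep}{\varepsilon}
\newcommand{\est}{\widehat{\boldsymbol{\lambda}}_n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{{\bf A Short Proof of Chen's Theorem on Minimum Sample Size for Estimation of Poisson Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Chen's theorem that the worst coverage probability of a Poisson sample
mean, over an interval of parameters, occurs in an explicit finite set. The proof compares the largest minimizer
$\mu$ with the two parameters $\mu e^{t}$ and $\mu e^{-t}$, and rests on the fact that $\cosh y$ increases with
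$|y|$. It uses no differentiation, no unimodality and no subdivision of the parameter interval. One argument
covers the absolute, relative and mixed error criteria.
\end{abstract}

\section{Introduction}

Anyone who estimates a Poisson mean has to decide how many observations to take. The setting is the following.

Let $X_1, \dots, X_n$ be independent Poisson random variables whose common mean $\lm$ is known to lie in $[a,b]$,
and let $\est = \frac1n \sum_{i=1}^n X_i$. The probability that $\est$ is within a given margin of $\lm$ is called
the coverage probability. A sample size is adequate if this probability exceeds a given level throughout $[a,b]$.
Chen \cite{Poisson} proved that only finitely many values of $\lm$ have to be examined. Our subject is the reason
behind his result:

\bigskip

{\it Why is the coverage probability smallest at $a$, at $b$, or at a parameter for which a point of
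$\frac1n\Z$ lies exactly on the edge of the margin?}

\bigskip

The proof in \cite{Poisson} takes five lemmas for absolute error and five more for relative error. It cuts $[a,b]$
into cells on which the coverage event is a fixed range of counts, and it computes one-sided limits at the ends of
the cells. It then differentiates the probability of the range, locates the zero of the derivative, and
distinguishes three possible shapes on a cell. Chen and Chen \cite{Discrete} use the same scheme for other
distributions. The shortest earlier proof known to us is through Theorem 7 of \cite{Intervals}, which treats
general random intervals and avoids the floor and ceiling calculations. It keeps the cells and the limits at their
ends, and it takes unimodality as a hypothesis, so the analysis of the derivative must still be supplied. Related
reductions for confidence coefficients are due to Wang \cite{Wang07, Wang09}.

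The contribution of this paper is a proof that does not study the shape of the coverage probability. It looks at
one point, the largest minimizer, and shows by one pointwise inequality that this point belongs to Chen's set. The
inequality is of a classical kind. It is the sign argument of the Neyman--Pearson lemma applied to a sum of two
exponentials, as in the theory of two-sided hypotheses in exponential families \cite[Section 3.7]{LR}. Selecting an
extreme minimizer is a familiar device from proofs of maximum principles. The semicontinuity that allows this
selection is, in substance, Lemmas 4 and 9 of \cite{Poisson}; here it is read off from the definition.

Sections 2, 3 and 4 state the results for absolute, relative and mixed error, and Section 5 concludes. The whole
argument is in Appendix A, and Appendix B specializes it to relative error.

We use the following notation. The integers are denoted by $\Z$ and an indicator by $\ind\{\cdot\}$. The sum
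$K = \sum_{i=1}^n X_i$ takes the value $k \geq 0$ with probability $p_k(\lm) = e^{-n\lm}(n\lm)^k/k!$, where
$0^0 = 1$. We also use the extreme value theorem in its semicontinuous form: the minimizers of a lower
semicontinuous real function on a compact interval form a nonempty compact set.

\section{Control of Absolute Error}

Given a margin $\vep$ and a confidence level $1-\delta$, the absolute error criterion asks that
\[
\Pr\{ |\est - \lm| < \vep \} > 1 - \delta \qquad \text{for all } \lm \in [a,b].
\]
The main result of \cite{Poisson} turns this into a finite test.

\begin{theorem}[Chen]\label{abs}
Suppose that $\vep > 0$ and $0 \leq a < b$. As a function of $\lm \in [a,b]$, the probability
$\Pr\{ |\est - \lm| < \vep \}$ takes its least value at a point of
\[
\{a,b\} \cup \Big\{ \frac{\ell}{n} + \vep \in (a,b) : \ell \in \Z \Big\}
\cup \Big\{ \frac{\ell}{n} - \vep \in (a,b) : \ell \in \Z \Big\}.
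\]
This set has fewer than $2n(b-a)+4$ points.
\end{theorem}

The proof is in Appendix A. The minimum sample size is thus the first $n$ for which the coverage probability
exceeds $1-\delta$ at each of these points.

\section{Control of Relative Error}

The relative error criterion asks that
\[
\Pr\{ |\est - \lm| < \vep \lm \} > 1 - \delta \qquad \text{for all } \lm \in [a,b].
\]
The corresponding finite test is Theorem 2 of \cite{Poisson}.

\begin{theorem}[Chen]\label{rel}
Suppose that $0 < \vep < 1$ and $0 < a < b$. As a function of $\lm \in [a,b]$, the probability
$\Pr\{ |\est - \lm| < \vep\lm \}$ takes its least value at a point of
\[
\{a,b\} \cup \Big\{ \frac{\ell}{n(1+\vep)} \in (a,b) : \ell \in \Z \Big\}
\cup \Big\{ \frac{\ell}{n(1-\vep)} \in (a,b) : \ell \in \Z \Big\}.
\]
This set has fewer than $2n(b-a)+4$ points.
\end{theorem}

The proof is in Appendix B.

\section{Control of Absolute Error or Relative Error}

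Under the mixed criterion, an estimate is acceptable if it meets an absolute margin $\vep_a$ or a relative margin
$\vep_r$. The two margins agree at $c = \vep_a/\vep_r$.

\begin{theorem}\label{mix}
Suppose that $\vep_a > 0$, $0 < \vep_r < 1$ and $0 \leq a < c < b$. As a function of $\lm \in [a,b]$, the
probability $\Pr\{ |\est - \lm| < \vep_a \ \text{or} \ |\est - \lm| < \vep_r \lm \}$ takes its least value at a
point of
\[
\{a,b\} \cup \Big\{ \frac{\ell}{n} \pm \vep_a \in (a,c] : \ell \in \Z \Big\}
\cup \Big\{ \frac{\ell}{n(1 \pm \vep_r)} \in (c,b) : \ell \in \Z \Big\},
\]
where both signs are included. This set has fewer than $2n(b-a)+4$ points.
\end{theorem}

To prove Theorem \ref{mix}, apply Lemmas \ref{main} and \ref{count} of Appendix A to the margin
$r(\lm) = \max\{\vep_a, \vep_r\lm\}$. This margin equals $\vep_a$ on $[a,c]$ and $\vep_r\lm$ on $[c,b]$, so the set
$S(r)$ of those lemmas is the one displayed. Both $\lm + r(\lm)$ and
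$\lm - r(\lm) = \min\{\lm - \vep_a, (1-\vep_r)\lm\}$ are strictly increasing, as Lemma \ref{count} requires.

Theorem \ref{mix} is Theorem 3 of \cite{Poisson}, with the bound $2n(b-a)+7$ lowered and an apparent misprint
corrected. The set printed there takes the points $\frac{\ell}{n} - \vep_a$ from $(c,b)$ and the points
$\frac{\ell}{n(1+\vep_r)}$ from $(a,c)$. These two ranges must be exchanged. For example, if $n = 1$,
$\vep_a = \frac34$, $\vep_r = \frac12$ and $[a,b] = [1, \frac85]$, then the printed set is
$\{1, \frac43, \frac32, \frac85\}$. The coverage probability is $e^{-1} > 0.36$ at the first point and
$e^{-\lm}(\lm + \lm^2/2) > 0.58$ at the other three, but it is $\frac54 e^{-5/4} < 0.36$ at $\lm = \frac54$.

The argument also proves the binomial counterparts of Theorems \ref{abs} and \ref{rel}, obtained by Chen in
\cite{Binomial}. In the proof of Lemma \ref{main}, one multiplies the odds $\mu/(1-\mu)$, instead of $\mu$, by
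$e^{\pm t}$. Nothing else changes, and the six cases of \cite[Lemma 5]{Binomial} do not arise.

\section{Conclusion}

We have obtained Chen's finite reduction, under all three error criteria, from a comparison of three parameter
values. Apart from continuity, the only property of the Poisson law involved is that multiplying the mean by $e^t$
reweights the probabilities in proportion to $e^{tk}$. The cases in which $a = 0$, or the range of acceptable
counts is empty or contains zero, need no separate treatment.

\appendix

\section{Proof of Theorem \ref{abs}}

Let $0 \leq a < b$. It costs nothing to let the margin be any continuous function $r : [a,b] \to (0,\infty)$. Put
\begin{equation}\label{cover}
C(\lm) = \Pr\{ |\est - \lm| < r(\lm) \} = \sum_{k \geq 0} p_k(\lm) \, \ind\{ |k - n\lm| < n r(\lm) \}
\end{equation}
and
\[
S(r) = \{a,b\} \cup \{ \lm \in (a,b) : n(\lm - r(\lm)) \in \Z \ \text{ or } \ n(\lm + r(\lm)) \in \Z \}.
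\]

\begin{lemma}\label{main}
The function $C$ has a largest minimizer on $[a,b]$, and this minimizer belongs to $S(r)$.
\end{lemma}

\begin{pf}
Only finitely many $k$ contribute to (\ref{cover}) on $[a,b]$, and each term is a nonnegative continuous function
times the indicator of a relatively open set. Hence $C$ is lower semicontinuous and has a largest minimizer $\mu$.
Write $m = C(\mu)$.

Suppose that $\mu \notin S(r)$. Then $0 \leq a < \mu < b$ and neither of the numbers $n(\mu \pm r(\mu))$ is an
integer. So we can fix $t > 0$ small enough that both parameters $\lm = \mu e^{\pm t}$ lie in $[a,b]$ and have the
same integer solutions $k$ of $|k - n\lm| < n r(\lm)$ as $\lm = \mu$. Let $\E$ denote expectation under $\lm = \mu$,
and put
\[
Y = K - n\mu, \qquad w = n r(\mu), \qquad \chi = \ind\{ |Y| < w \}.
\]
As a function of $k$, the probability $p_k(\mu e^{\pm t})$ is proportional to $e^{\pm t(k - n\mu)} p_k(\mu)$.
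Therefore
\[
C(\mu e^{\pm t}) - m = \frac{\E[ (\chi - m) \, e^{\pm tY} ]}{\E[ e^{\pm tY} ]}.
\]
Since $\mu$ is the largest minimizer, the left side is nonnegative for the minus sign and positive for the plus
sign. Averaging the two numerators and using $\E[\chi - m] = 0$, we get
\[
0 < \E[ (\chi - m) \cosh tY ] = \E[ (\chi - m)(\cosh tY - \cosh tw) ].
\]
But the last product is never positive. Where $|Y| < w$, its first factor is $1 - m \geq 0$ and its second is
negative. Elsewhere, its first factor is $-m \leq 0$ and its second is nonnegative. This contradiction shows that
$\mu \in S(r)$.
\end{pf}

\begin{lemma}\label{count}
If $\lm - r(\lm)$ and $\lm + r(\lm)$ are strictly increasing, then $S(r)$ has fewer than $2n(b-a)+4$ points.
\end{lemma}

\begin{pf}
The two maps $\lm \mapsto n(\lm \pm r(\lm))$ send $(a,b)$ bijectively onto open intervals whose lengths add up to
$2n(b-a)$. An open interval of length $L$ contains fewer than $L+1$ integers. Thus $S(r)$ has fewer than
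$2n(b-a)+2$ points besides $a$ and $b$.
\end{pf}

Theorem \ref{abs} is the case $r(\lm) = \vep$ of the two lemmas, since $n(\lm \mp \vep) = \ell$ means
$\lm = \frac{\ell}{n} \pm \vep$.

\section{Proof of Theorem \ref{rel}}

Take $r(\lm) = \vep\lm$, which is positive on $[a,b]$ because $a > 0$. The functions
$\lm \pm r(\lm) = (1 \pm \vep)\lm$ are strictly increasing, and $n(\lm \pm r(\lm)) = \ell$ means
$\lm = \frac{\ell}{n(1 \pm \vep)}$. Lemmas \ref{main} and \ref{count} now give Theorem \ref{rel}.

\end{document}
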